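\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Genetic Drift in Estimation-of-Distribution Algorithms with Fixed and Learned Dependency Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a univariate estimation-of-distribution algorithm (EDA) that fits its model to $\mu$ selected individuals, the frequency of a neutral bit stays near $1/2$ for $\Theta(\mu)$ generations. Zheng and Doerr based their smart-restart mechanism on this law and pointed out that no counterpart is known for multivariate EDAs. We prove such bounds for EDAs whose model is a dependency forest, with frequency margins imposed before the model is fitted. The following asymptotics are in $\mu$, for fixed problem size and margins.

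If the forest is learned by maximizing mutual information or the $\chi^2$ statistic, then with high probability a neutral bit stays almost uniform and almost independent of all other bits for $\Omega((\mu/\log\mu)^{1/4})$ generations. This holds for all fitness functions, even noisy ones that change adaptively, and in this generality the exponent $1/4$ is optimal. With noisy functions that follow a schedule fixed in advance, drift can still occur, with constant probability, within $\mu^{1/3+o(1)}$ generations.

If the forest is fixed, then under non-adaptive fitness functions a neutral leaf is safe for $\Omega(\mu/\log\mu)$ generations. For every inner vertex, however, there is a static noise-free function for which it is neutral and drifts within $O(\log\mu)$ generations with probability at least $1/3$. Our examples select at most a third of the samples. Finally, we show that a logarithmic significance threshold for learned edges restores the univariate law, and with it a nearly quadratic restart budget.
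\end{abstract}

\section{Introduction}

Estimation-of-distribution algorithms (EDAs) search for good solutions by maintaining a probabilistic model of the search space. In each generation they sample a population from the model, select the better individuals, and fit a new model to them. Since the fit uses finitely many individuals, the model also moves in directions for which the fitness gives no reason. This effect is called \emph{genetic drift}.

Genetic drift can decide between success and failure. On the \textsc{DeceptiveLeadingBlocks} problem with standard selection pressure, the univariate marginal distribution algorithm (UMDA) needs time exponential in the population size when this size is sublinear~\cite{LN19}. With a population just large enough to suppress drift, $O(n^2\log n)$ evaluations suffice~\cite{DK21}. In other situations, tolerating drift can pay off~\cite{FKLS24}.

For univariate EDAs, the strength of the effect is known. Doerr and Zheng~\cite{DZ20} measured it on \emph{neutral} bits, that is, bits without influence on the fitness. When the UMDA selects $\mu$ individuals, the frequency of such a bit leaves a constant neighborhood of $1/2$ within $T$ generations with probability at most $2\exp(-\Omega(\mu/T))$, and it does leave after an expected $O(\mu)$ generations. This does not depend on how the fitness treats the other bits. The tail bound was extended to a general class of univariate EDAs~\cite{DD22} and to multi-valued variables~\cite{BDK24}, and bounds of this kind remain a standard tool in runtime analysis, see, e.g.,~\cite{KW26}. Zheng and Doerr~\cite{ZD23} turned the result into a method for choosing the population size. Their \emph{smart-restart mechanism} increases $\mu$ geometrically and ends each run when drift becomes likely, that is, after roughly $\mu^2$ evaluations.

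Multivariate EDAs also model dependencies between the variables. The factorized distribution algorithm (FDA)~\cite{MM99} uses a prescribed dependency structure. MIMIC~\cite{BIV96}, dependency-tree EDAs~\cite{BD97}, and the bivariate marginal distribution algorithm (BMDA)~\cite{PM99} learn a path, a tree, and a forest, respectively. The first open problem of~\cite{ZD23} is to quantify genetic drift in such algorithms. The closest earlier result is by Shapiro~\cite{Sha06}, who showed that on a flat fitness landscape a large class of EDAs loses diversity at the same rate as the UMDA. Other work treats infinite populations~\cite{ZM04}, studies MIMIC experimentally~\cite{LN19,DK23}, or examines spurious dependencies through approximate models and experiments~\cite{RP10}. We know of no proven bound on the drift of a neutral bit in a multivariate EDA while selection acts on the other bits.

The obstacle is that the frequency of a neutral bit is no longer a martingale. Sampling errors correlate the bit with other bits, the model stores these correlations, and selection on the other bits then carries the neutral bit along. Population genetics knows this as hitchhiking~\cite{MH74}. Moreover, a learned structure is chosen with the help of the very sampling errors that one would like to control.

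\textbf{Our contribution:} We quantify genetic drift for EDAs whose model is a forest. They use truncation selection like the UMDA and a multivariate form of its frequency margins $\delta$ and $1-\delta$, where $\delta\le1/10$ (Section~\ref{sec:alg}). We say that a neutral bit has drifted when its frequency has left $[\frac13,\frac23]$. In all our examples of fast drift, at most a third of the samples is selected.

Our main result concerns forests that maximize the total mutual information, as proposed by Chow and Liu~\cite{CL68}, or the total $\chi^2$ statistic, as in the BMDA. For every fitness function on $n$ bits, a neutral bit drifts within $T$ generations with probability at most
\[
4nT\exp\Big(-\Omega\Big(\frac{\delta\mu}{n^2T^3(T+n)}\Big)\Big)
\]
(Theorem~\ref{thm:main}). Thus, with the usual margin $\delta=1/n$, a polynomial population protects all neutral bits for any given polynomial time. The fitness function may be noisy, and it may change depending on the history of the run. The proof replaces the martingale argument by a maximum principle. The optimality of the forest implies that, to first order, refitting the model cannot increase the largest conditional bias of a neutral bit.

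The fourth power of $T$ is necessary in this generality. On four bits, adaptively chosen noisy fitness functions cause drift within $\mu^{1/4+o(1)}$ generations with constant probability. On three bits, a schedule of noisy functions fixed in advance achieves $\mu^{1/3+o(1)}$ (Theorem~\ref{thm:sharp}). The UMDA retains its $\Theta(\mu)$ generations in both settings.

For a fixed forest we find a dichotomy (Theorem~\ref{thm:fixed}). For constant $\delta$ and non-adaptive fitness functions, a neutral leaf is safe for $\Omega(\mu/\log\mu)$ generations. A neutral bit with two neighbors $x$ and $y$ drifts within $O(\log\mu)$ generations, with probability at least $1/3$, on the static function that rewards $x=y$. The model uses the neutral bit to transmit the dependency between $x$ and $y$, and this amplifies sampling errors exponentially. On this function, enlarging the population only postpones the drift. In the worst case, learning the structure therefore protects neutral bits exponentially longer than prescribing it.

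Finally, we derive restart budgets under which, with high probability, no neutral bit ever drifts. For fixed $n$ and $\delta$ and constant selection pressure, learned forests admit $\mu^{5/4-o(1)}$ evaluations per run. If edges must pass a significance test with a logarithmic threshold, then the univariate law holds again and the budget becomes $\mu^{2-o(1)}$ (Theorem~\ref{thm:threshold} and Corollary~\ref{cor:restart}).

Section~\ref{sec:pre} defines the algorithms and collects our tools. Section~\ref{sec:learned} proves the guarantee for learned forests, Section~\ref{sec:fixed} treats fixed forests, and Section~\ref{sec:sharp} shows how fast drift can be when the forest is learned. Section~\ref{sec:restart} discusses restarts, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Algorithms}\label{sec:alg}

Search points lie in $\{-1,1\}^n$ with $n\ge2$. For a distribution $Q$ on this set, $Q(\cdot)$ denotes probabilities and $Q[\cdot]$ expectations. The \emph{frequency} of bit $j$ is $Q(x_j=1)$. We write $v_j=1-Q[x_j]^2$ for its variance and $\rho_{jk}$ for the correlation coefficient of $x_j$ and $x_k$. Fitting a forest $F$ on the $n$ positions to $Q$ gives the distribution
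\begin{equation}\label{eq:model}
Q_F(x)=\prod_j Q(x_j)\prod_{jk\in F}\frac{Q(x_j,x_k)}{Q(x_j)Q(x_k)} .
\end{equation}
It agrees with $Q$ on each single bit and on each edge of $F$, and it is a Markov chain along each path of $F$.

The \emph{forest EDA} has parameters $\mu\le\lambda$ and a margin $\delta\in(0,\frac1{10}]$. Its initial model $P_0$ is uniform. Generation $t=1,2,\dots$ consists of the following steps.
\begin{enumerate}
\item \emph{Selection.} Sample $\lambda$ individuals independently from $P_{t-1}$ and select $\mu$ best ones, breaking ties randomly. Let $X$ be a uniformly random selected individual.
\item \emph{Margins.} Independently for each position $j$ at which some value has probability less than $\delta$, overwrite $X_j$ by this value with probability $r_j$, where $r_j\le\delta$ is chosen so that the value gets probability exactly $\delta$. At all other positions, $r_j=0$. Let $\tilde X$ be the result and $Q$ its distribution.
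\item \emph{Fitting.} Choose a forest $F$ and set $P_t=Q_F$.
\end{enumerate}
An implementation needs only the pair marginals of $Q$, which are computed directly from the selected individuals. With the empty forest, the algorithm is the UMDA with margins $\delta$ and $1-\delta$. As long as all frequencies stay in $[\delta,1-\delta]$, it coincides with the algorithm without margins.

Another way to impose margins is to clip the conditional probabilities after fitting. Then a conditional distribution estimated from a single individual can be used with probability $\delta$, however large $\mu$ is. Our guarantees do not cover this variant.

We speak of a \emph{fixed forest} if $F$ is the same in all generations, as in the FDA. For a \emph{learned forest}, each pair of positions receives a score $s(j,k)$, computed from $Q$. The score is either the mutual information of the two bits, with natural logarithms, or $\rho_{jk}^2$. Among the forests all of whose edges have score at least a threshold $\theta\ge0$, we take any one with maximal total score. Mutual information with $\theta=0$ gives the Chow--Liu tree. Since $\mu\rho_{jk}^2$ is Pearson's $\chi^2$ statistic, the second score with $\theta=3.84/\mu$ gives the forest built by the BMDA. Edges of score zero do not change the model, so for $\theta=0$ we may assume that $F$ is a spanning tree.

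Both scores are symmetric and satisfy
\begin{equation}\label{eq:score}
\tfrac12 v_j\rho_{jk}^2\le s(j,k)\le\rho_{jk}^2 .
\end{equation}
For mutual information, Pinsker's inequality conditional on $x_k$ gives the lower bound $\frac12\Var(Q[x_j\mid x_k])=\frac12v_j\rho_{jk}^2$. The upper bound holds because the Kullback--Leibler divergence is at most the $\chi^2$ divergence.

\subsection{Fitness Functions and Neutral Bits}

Generation $t$ uses a fitness function $f_t$. It may be \emph{noisy}, which means that each evaluation is an independent random number whose distribution depends on the search point. The sequence $(f_t)$ is \emph{non-adaptive} if it is fixed before the run, which includes the usual case of a single function. It is \emph{adaptive} if $f_t$ may depend on the first $t-1$ generations. Unless stated otherwise, we allow adaptive sequences.

A bit is \emph{neutral} if no $f_t$ depends on it. We denote a neutral bit, and also its position, by $z$. Its \emph{drift time} is
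\[
\tau=\min\{t : P_t(z=1)\notin[\tfrac13,\tfrac23]\}.
\]
On a constant function, the frequency of $z$ evolves as in the UMDA for every choice of forests. Its expected drift time is then $O(\mu)$~\cite{DZ20}, so no general guarantee can be better than linear in $\mu$.

Our examples use the following functions. Given a function $w$ with values in $[0,1]$ that does not depend on $z$, let $f_w(x)$ be $1$ with probability $w(x)$ and $0$ otherwise. Suppose that $\lambda\ge3\mu$ and that the current model satisfies $P[w]\ge2/5$. With probability $1-e^{-\Omega(\mu)}$, at least $\mu$ samples have fitness $1$, and then the selected individuals are independent samples from $wP/P[w]$. Our examples last at most $\mu$ generations. We may therefore assume this distribution throughout, which changes probabilities by $o(1)$.

\subsection{Probabilistic Tools}

Let $(M_t)$ be a martingale with $M_0=0$. If its increments lie in predictable intervals of lengths $c_t$, then the Azuma--Hoeffding inequality~\cite{McD98} gives $\Pr[\max_t|M_t|\ge a]\le2\exp(-2a^2/\sum_t c_t^2)$. For numbers $0<b_1\le b_2\le\dots$, Chow's inequality~\cite{Cho60} states that
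\begin{equation}\label{eq:chow}
\Pr[\exists t: |M_t|\ge b_t]\le\sum_{t\ge1}E[(M_t-M_{t-1})^2]/b_t^2 .
\end{equation}
We also use the martingale central limit theorem~\cite{HH80} in the following form. Consider a sequence of vector-valued martingales starting at zero. If the sum of the conditional covariance matrices of the increments converges in probability to the identity, and the sum of their fourth moments tends to zero, then the final values are asymptotically standard normal.

\section{A General Guarantee for Learned Forests}\label{sec:learned}

We write search points as $(x,z)$, where $x$ collects the $n-1$ bits other than $z$. The following result controls the distribution of $z$ conditional on all of them.

\begin{theorem}\label{thm:main}
Consider the forest EDA with learned forests, for either score and any threshold, on any sequence of fitness functions with a neutral bit $z$. Let $T\ge1$ be an integer. With probability at least
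\[
1-4nT\exp\Big(-\frac{\delta\mu}{2^{17}n^2T^3(T+n)}\Big),
\]
we have $|P_t(z=1\mid x)-\frac12|\le\frac1{32T}$ for all $t\le T$ and all $x$ with $P_t(x)>0$. In particular, $\tau>T$ in this case.
\end{theorem}

We first introduce the quantity that the proof tracks. Let $P=Q_F$, let $J$ be the set of neighbors of $z$ in $F$, and put $\ell=\artanh Q[z]$ and $\ell_k(b)=\artanh Q[z\mid x_k=b]$. The factors of~\eqref{eq:model} that involve $z$ are $Q(z)\prod_{k\in J}(Q(z\mid x_k)/Q(z))$. Hence, when $\ell$ and the $\ell_k(b)$ are finite, $P[z\mid x]=\tanh h(x)$ with
\begin{equation}\label{eq:h}
h(x)=\ell+\sum_{k\in J}(\ell_k(x_k)-\ell)=:a_0+\sum_{k\in J}a_kx_k .
\end{equation}
The \emph{bias} of $z$ is
\[
R=\max_{x\in\{-1,1\}^{n-1}}|h(x)|=|a_0|+\sum_{k\in J}|a_k| .
\]
Initially $R=0$, and always $|P(z=1\mid x)-\frac12|\le R/2$.

\begin{lemma}\label{lem:step}
Let $0<\eps\le\frac1{100}$, and consider a generation that starts with bias $R\le\frac1{10}$. With probability at least $1-4n\exp(-\eps^2\delta\mu/2)$, the new bias $R'$ has the following properties.
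\begin{enumerate}
\item If $z$ has at most $d\ge1$ neighbors in the new forest, however this forest is chosen, then $R'\le(2d-1)(R+2\eps)$.
\item If the new forest is learned, then $R'\le R+4RR'+2n(R^3+2\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the past, on the $x$-parts of all $\lambda$ samples, on their fitness values, and on the tie-breaking. This determines which individuals are selected. Since $z$ is neutral, their $z$-values are still independent, and an individual with $x$-part $x$ has expected $z$-value $\tanh h(x)$.

Let $(X,Z)$ be a random selected individual and let $\tilde X$ arise from $X$ by the margin step. We write $\E$ for the expectation over these two random choices only. For $k\ne z$ and $b\in\{-1,1\}$, the number $\E[Z\mid\tilde X_k=b]$ is a weighted average of the $\mu$ selected $z$-values. The weights are fixed by our conditioning. Each is at most $1/(\delta\mu)$, so the sum of their squares is at most $1/(\delta\mu)$ as well. By Hoeffding's inequality and a union bound, with the claimed probability we have
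\begin{equation}\label{eq:good}
\big|\E[Z-\tanh h(X)\mid\tilde X_k=b]\big|\le\eps\qquad\text{for all $k$ and $b$.}
\end{equation}
Assume this. Averaging over $b$ gives the same bound without the condition. Thus $|\E Z|\le0.11$, the margin step leaves $z$ unchanged, and $v_z\ge0.98$.

We mark the quantities in~\eqref{eq:h} for the new model by primes. The function $\artanh$ is $2$-Lipschitz on $[-0.11,0.11]$, so $|\ell'|$ and all $|\ell'_k(b)|$ are at most $R+2\eps$. Together with~\eqref{eq:h}, this proves~(i).

For $|y|\le\frac1{10}$ we have $|\tanh y-y|\le|y|^3/3$ and $|\artanh y-y|\le|y|^3/2$. With $\eta=R^3+2\eps$, it follows from~\eqref{eq:good} that
\[
\big|\ell'_k(b)-\E[h(X)\mid\tilde X_k=b]\big|\le\eta,\qquad|\ell'-\E h(X)|\le\eta .
\]
Inserting this into~\eqref{eq:h}, we see that $h'(x)$ differs by at most $2n\eta$ from $a_0+\sum_{j\in J}a_jg_j(x)$, where
\[
g_j(x)=\E X_j+\sum_{k\in J'}\big(\E[X_j\mid\tilde X_k=x_k]-\E X_j\big).
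\]
Claim~(ii) follows once we show that $|g_j(x)|\le1+4R'$ for all $j$ and $x$.

Fix $j$ and delete $z$ from the new forest. At most one $k\in J'$ lies in the component of $j$. If there is one, its term and the leading term $\E X_j$ add up to a conditional expectation of $X_j$, which lies in $[-1,1]$. If there is none, we use $\E X_j\in[-1,1]$.

Now let $k\in J'$ lie in another component. Replacing the edge $zk$ by $jk$ gives a forest again. If $s(j,k)$ were larger than $s(z,k)$, this forest would respect the threshold and have a larger total score. Hence $s(j,k)\le s(z,k)$. Let $\gamma_{jk}=\Cov(\tilde X_j,\tilde X_k)/v_k$ and $\gamma_{zk}=\Cov(Z,\tilde X_k)/v_k$. By~\eqref{eq:score},
\[
\tfrac12v_k\gamma_{jk}^2=\tfrac12v_j\rho_{jk}^2\le s(j,k)\le s(z,k)\le\rho_{zk}^2=v_k\gamma_{zk}^2/v_z ,
\]
so $|\gamma_{jk}|\le\frac32|\gamma_{zk}|$. Moreover, $|\gamma_{zk}|=\frac12|\tanh\ell'_k(1)-\tanh\ell'_k(-1)|\le|a'_k|$. Since $j\ne k$ and the margin step treats positions independently, $\Cov(\tilde X_j,\tilde X_k)=(1-r_j)\Cov(X_j,\tilde X_k)$. Therefore
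\[
\big|\E[X_j\mid\tilde X_k=x_k]-\E X_j\big|=\frac{|\gamma_{jk}|}{1-r_j}\,\big|x_k-\E\tilde X_k\big|\le4|a'_k| .
\]
Summing over these $k$ gives $|g_j(x)|\le1+4R'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar R=1/(16\sqrt{T(T+n)})$ and $\eps=\bar R/(16nT)$. Then $\bar R\le1/(16T)$ and $2n(\bar R^3+2\eps)\le\bar R/(2T)$. Suppose that $R\le\bar R$ and that the conclusion of Lemma~\ref{lem:step} holds. Then $R'\le\frac32\bar R/(1-4\bar R)\le2\bar R$, and consequently
\[
R'\le R+8\bar R^2+\frac{\bar R}{2T}\le R+\frac{\bar R}{T}.
\]
By induction and a union bound, the bias of $P_t$ is at most $t\bar R/T$ for all $t\le T$, except with probability $4nT\exp(-\eps^2\delta\mu/2)$. This is the claim.
\end{proof}

\section{Fixed Forests}\label{sec:fixed}

Part~(ii) of Lemma~\ref{lem:step} relies on the optimality of the forest. We now show that for a fixed forest, the exponential growth allowed by part~(i) really occurs.

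\begin{theorem}\label{thm:fixed}
Consider the forest EDA with a fixed forest in which the neutral bit $z$ has degree $d$. Let $T\ge1$ be an integer.
\begin{enumerate}
\item If $d\le1$ and the fitness functions are non-adaptive, then $\Pr[\tau\le T]\le2T\exp(-\delta\mu/(18T))$.
\item If $d\ge2$, then $\Pr[\tau\le T]\le4nT\exp(-\delta\mu(2d)^{-2T}/20000)$.
\item Let $d\ge2$ and $\lambda\ge3\mu$, and let $x$ and $y$ be two neighbors of $z$. On the function $f=\one_{x=y}$ we have $\Pr[\tau\le C\ln\mu]\ge\frac13$ for all $\mu\ge\mu_0$, where $C$ and $\mu_0$ are absolute constants.
\end{enumerate}
\end{theorem}

For fixed $n$ and $\delta$, the worst-case drift time of an inner vertex is thus $\Theta(\log\mu)$.

\subsection{Amplification Along a Path}

In the examples, $x$ and $y$ denote single bits. Let $c\in(0,1]$. The states of the \emph{path process with coupling $c$} are distributions $P_t$ of $(x,y,z)$ under which $x$ and $y$ are independent given $z$. To obtain $P_{t+1}$, we draw $\mu$ independent samples from
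\[
(1+cxy)P_t/N_t,\qquad N_t=1+cP_t[xy],
\]
and fit the path $x$--$z$--$y$ to them, without margins. The process stops at time $\tau$. It describes the EDA on $f_w$ with $w=(1+cxy)/2$, as long as the forest contains this path and the margins are inactive on it. For $c=1$ we only use initial states with $P_0[xy]\ge0$. This property is preserved, since all samples then have $x=y$.

The analysis is simple in the coordinates
\[
S_t^\pm=P_t\big[\tfrac{x+y}2\one_{z=\pm1}\big],\qquad D_t^\pm=P_t\big[\tfrac{x-y}2\one_{z=\pm1}\big].
\]
Let $G_t=\prod_{i<t}((1+c)/N_i)\ge1$, and let $\mathcal C$ be the double cone of all $(a,b)$ with $a\ne0$ and $-\frac9{20}\le b/a\le\frac15$.

\begin{lemma}\label{lem:amp}
Let $\zeta>0$, and assume that the axis-parallel square with center $(S_0^+,S_0^-)$ and side length $2\zeta$ lies in $\mathcal C$. With probability at least $1-120/(c\mu\zeta^2)$, the path process has $\tau=O(\ln(1/\zeta)/c)$ and satisfies, for all $t<\tau$,
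\begin{equation}\label{eq:amp}
|S_t^\pm/G_t-S_0^\pm|\le\zeta,\qquad|D_t^\pm|/G_t\le|D_0^\pm|+2\zeta .
\end{equation}
\end{lemma}

\begin{proof}
We have $xy(x+y)=x+y$ and $xy(x-y)=-(x-y)$. Hence, for either sign,
\begin{equation}\label{eq:rec}
\frac{S_t}{G_t}=\frac{S_{t-1}}{G_{t-1}}+\frac{e_t}{G_t},\qquad
\frac{D_t}{G_t}=\frac{1-c}{1+c}\cdot\frac{D_{t-1}}{G_{t-1}}+\frac{e'_t}{G_t}.
\end{equation}
The sampling errors $e_t$ and $e_t'$ have conditional mean zero and variance at most $1/\mu$, and $G_t$ is known at time $t-1$.

Let $\tau'$ be the first $t$ with $t=\tau$ or $P_t[xy]>\frac{29}{30}$. For $t\le\tau'$ we have $G_t\ge(1+c/60)^t$. So each of the four martingales $\sum_t e_t/G_t$ and $\sum_t e'_t/G_t$, stopped at $\tau'$, has variance at most $30/(c\mu)$. By~\eqref{eq:chow}, all four stay in $[-\zeta,\zeta]$ with the claimed probability. In this case~\eqref{eq:amp} holds for $t\le\tau'$, directly for $S$ and by Abel summation for $D$.

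Let $t\le\tau'$ and $t<\tau$. Then $(S_t^+,S_t^-)\in\mathcal C$ and $|S_t^+|\le P_t(z=1)\le\frac23$. If $\alpha$ and $\beta$ are the means of $x$ and $y$ given a value of $z$, then $xy$ has conditional mean $\alpha\beta\le|\alpha+\beta|/2$. Thus
\[
P_t[xy]\le|S_t^+|+|S_t^-|\le\tfrac23\big(1+\tfrac9{20}\big)=\tfrac{29}{30}.
\]
This shows that $\tau'=\tau$. Finally, the vertical section of $\mathcal C$ at $a$ has length $0.65|a|$, so all points $(a,b)$ of the square have $|a|\ge3\zeta$. Hence $3\zeta(1+c/60)^t\le|S_t^+|\le\frac23$ for all $t<\tau$, which bounds $\tau$.
\end{proof}

\subsection{Leaves and Inner Vertices}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(i) We omit the margin step at $z$, which does not change $\tau$. Suppose that $z$ has the single neighbor $k$. Summing~\eqref{eq:model} over $z$ gives the forest model of the other bits. So these bits evolve without regard to $z$, and we may condition on their entire history, including all selection decisions.

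Let $q_t$ be the vector of the two numbers $P_t(z=1\mid x_k=b)$. As in the proof of Lemma~\ref{lem:step}, each is a weighted average of the indicators $\one_{z=1}$ of the selected individuals, with fixed weights of size at most $1/(\delta\mu)$. Given the earlier generations, these indicators are independent, and the mean of each is an entry of $q_{t-1}$. Hence $q_t=W_tq_{t-1}+e_t$, where $W_t$ is a fixed stochastic matrix and $e_t$ consists of the same weighted averages of the centered indicators.

Unrolling this recursion writes $P_t(z=1)-\frac12$ as a linear combination of centered indicators. Within each generation, the coefficients are nonnegative, sum to one, and are at most $1/(\delta\mu)$. The Azuma--Hoeffding inequality gives $\Pr[|P_t(z=1)-\frac12|>\frac16]\le2\exp(-\delta\mu/(18t))$, and a union bound over $t$ proves the claim. For $d=0$ the same argument applies with all coefficients equal to $1/\mu$.

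(ii) Apply Lemma~\ref{lem:step}(i) with $\eps=(2d)^{-T}/100$. It gives $R'+2\eps\le2d(R+2\eps)$. Unless the lemma fails in some generation, the bias is therefore at most $2\eps(2d)^T=\frac1{50}$ up to time $T$.

(iii) We have $f=f_w$ for $w=(1+xy)/2$. As long as the margins are inactive on $x$, $y$, and $z$, the marginal of the model on these bits follows the path process with $c=1$, started in the uniform distribution.

Fix an integer $t_0$ and let $\mu\to\infty$. During the first $t_0$ generations, $P_t$ tends to the uniform distribution in probability, and so $N_t\to1$. The sampling errors of $(S^+,S^-)$, multiplied by $\sqrt\mu$, are asymptotically normal with covariance matrix $\frac12I$. By~\eqref{eq:rec}, the vector $\sqrt\mu\,(S_{t_0}^+,S_{t_0}^-)$ is asymptotically centered normal with covariance matrix $\frac16(4^{t_0}-1)I$.

Let $\zeta=200/\sqrt\mu$. Consider the event that the square of side length $2\zeta$ around $(S_{t_0}^+,S_{t_0}^-)$ lies in $\mathcal C$ or in the cone obtained from $\mathcal C$ by exchanging the coordinates. By rotational symmetry, as $t_0$ grows, the limiting probability of this event tends to
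\[
\tfrac2\pi\big(\arctan\tfrac9{20}+\arctan\tfrac15\big)>0.39 .
\]
We choose $t_0$ so that it exceeds $0.38$. On this event we apply Lemma~\ref{lem:amp} from time $t_0$, replacing $z$ by $-z$ if necessary. The lemma fails with probability at most $0.003$. Otherwise $\tau=O(\ln\mu)$, and for $t_0\le t<\tau$ we have
\[
|P_t[x]|=|P_t[y]|=|S_t^++S_t^-|\le\tfrac65\cdot\tfrac23=0.8 .
\]
Since $\delta\le\frac1{10}$, the margins are indeed inactive before time $\tau$.
\end{proof}

\section{Fast Drift with Learned Forests}\label{sec:sharp}

If the forest is learned, a strong coupling of $x$ and $y$ simply produces the edge $xy$. A coupling that is weaker than the spurious correlations of $z$ with $x$ and $y$, however, goes unnoticed and amplifies them. This leads to the following result.

\begin{theorem}\label{thm:sharp}
Consider the forest EDA with learned forests, either score, $\theta=0$, and $\lambda\ge3\mu$. There are constants $C,q>0$ such that the following holds for every sufficiently large $\mu$.
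\begin{enumerate}
\item For $n=3$, there is a non-adaptive sequence of noisy fitness functions with a neutral bit such that $\Pr[\tau\le C\mu^{1/3}\ln^{2/3}\mu]\ge q$.
\item For $n=4$, there is an adaptive sequence of noisy fitness functions with a neutral bit such that $\Pr[\tau\le C\mu^{1/4}\ln^{1/2}\mu]\ge q$.
\end{enumerate}
\end{theorem}

We keep the hypotheses of this theorem throughout the section. Let $\xi=\ln(\mu)/\sqrt\mu$ and $\sgn0=1$. By Hoeffding's inequality, with probability $1-o(1)$ the following holds in each of the first $\mu$ generations: the average of every product of bits over the selected individuals is within $\xi$ of its conditional expectation. Our pathwise error estimates are made on this event. Martingale estimates are made without conditioning on it.

\subsection{Amplification Unnoticed by the Learner}

Write $A^\pm=P[x\one_{z=\pm1}]$ and $B^\pm=P[y\one_{z=\pm1}]$. We call a model $P$ on the path $x$--$z$--$y$ \emph{$\sigma$-primed} if $P(z=1)\in[\frac13,\frac23]$ and
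\[
A^+,B^+\ge\sigma,\qquad|A^-|,|B^-|\le\sigma/1000 .
\]

\begin{lemma}\label{lem:primed}
There is a constant $c_0>0$ with the following property. Let $n=3$ and $\mu\sigma^3\to\infty$. If the EDA starts in a $\sigma$-primed model and runs on $f_w$ with $w=(1+c_0\sigma xy)/2$, then $\tau=O(\ln(\mu)/\sigma)$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:amp} to the path process with $c=c_0\sigma$ and $\zeta=\sigma/1000$. Its conclusion holds with probability $1-o(1)$. It remains to show that before time $\tau$, the margins are inactive and the learner chooses the path $x$--$z$--$y$.

For either sign, $\min\{A,B\}=S-|D|$ and $\max\{|A|,|B|\}=|S|+|D|$. So for $t<\tau$, the estimate~\eqref{eq:amp} gives
\[
A^+,B^+\ge0.997\sigma G_t,\qquad|A^-|,|B^-|\le0.004\sigma G_t .
\]
Let $p=P_t(z=1)$ and $\alpha_\pm=P_t[x\mid z=\pm1]$. From $A^+\le\frac23$ we get $|\alpha_-|\le0.01$ and $|P_t[x]|\le0.67$. Furthermore,
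\[
\rho_{xz}\ge\Cov(x,z)=2(1-p)A^+-2pA^-\ge\sigma/2 .
\]
Since $\Var x\ge p(1-p)(\alpha_+-\alpha_-)^2+(1-p)(1-\alpha_-^2)$, we also have
\[
\rho_{xz}^2=\frac{p(1-p)(\alpha_+-\alpha_-)^2}{\Var x}\le\frac{p(\alpha_+-\alpha_-)^2}{p(\alpha_+-\alpha_-)^2+1-\alpha_-^2}\le0.41 .
\]
The same bounds hold for $y$. In particular, the margins are inactive.

Let $Q$ be the empirical distribution to which $P_t$ is fitted. It agrees with $P_t$ on the pairs $xz$ and $yz$, and it differs from $P_{t-1}$ by $O(c+\xi)$. The expected conditional covariance of $x$ and $y$ given $z$ vanishes for $P_{t-1}$, and it is a Lipschitz function of the distribution as long as $z$ has its frequency in $[\frac13,\frac23]$. Hence under $Q$,
\[
\rho_{xy}=\rho_{xz}\rho_{yz}+O(c+\xi).
\]
We have $\xi=o(\sigma)$ and $v_z\ge\frac89$. For $c_0$ small enough, \eqref{eq:score} therefore yields
\[
s(x,y)\le\rho_{xy}^2\le\big(\sqrt{0.41}+O(c_0)+o(1)\big)^2\rho_{xz}^2<\tfrac49\rho_{xz}^2\le s(x,z).
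\]
Likewise $s(x,y)<s(y,z)$, so the learned tree is $x$--$z$--$y$.
\end{proof}

\subsection{A Non-Adaptive Example}

On a constant function, sampling errors create correlations of order $\sqrt{T/\mu}$ within $T$ generations. This is enough to prime the model.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Let $T=\lceil\mu^{1/3}\ln^{2/3}\mu\rceil$, $\sigma=\sqrt{T/\mu}$, and $\omega=\mu^{-3/10}$. In the first $T$ generations, the fitness is constant. We analyze the process without margins and will see that they are not reached. The means of the three bits are then martingales.

We keep the two edges of the tree in two slots. When an edge is replaced, the new edge takes over its slot. Let $\rho_t^i$ be the correlation on the edge in slot $i$ of $P_t$, and let $e_{t+1}^i$ be the sampling error, in generation $t+1$, of the product of the two bits of this edge. Define the martingales $W_t^i=\sum_{j<t}\sgn(\rho_j^i)\,e_{j+1}^i$ for $i=1,2$.

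Suppose that all means and correlations of $P_t$ are at most $\omega$ in absolute value. The new empirical correlation on the edge in slot $i$ is then $\rho_t^i+e_{t+1}^i+O(\omega\xi)$. On the third pair it is $O(\omega^2+\xi)=O(\xi)$. By Taylor expansion, the mutual information of two nearly unbiased bits is $\frac12\rho^2(1+O(|\rho|))$. So for both scores, an edge is replaced only if its empirical correlation is $O(\xi)$, and the replacement lowers the absolute correlation in the slot by at most $O(\xi^2)$. In all cases,
\[
|\rho_{t+1}^i|\ge|\rho_t^i|+\sgn(\rho_t^i)\,e_{t+1}^i-O(\omega\xi).
\]
Equality holds up to $O(\omega\xi)$ unless the edge is replaced or the sign changes, and in both of these cases $|\rho_{t+1}^i|=O(\xi)$. We sum from time $0$ for a lower bound and from the last such exception for an upper bound. Since $T\omega\xi+\xi=o(\sigma)$, this gives
\begin{equation}\label{eq:slots}
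W_t^i-o(\sigma)\le|\rho_t^i|\le2\max_{j\le t}|W_j^i|+o(\sigma).
\end{equation}

All five martingales have increments of variance at most $1/\mu$. By~\eqref{eq:chow}, with probability at least $1-5/K^2$ they stay in $[-K\sigma,K\sigma]$ up to time $T$. Taking $K=\omega/(3\sigma)\to\infty$ and using induction on $t$, we see that with probability $1-o(1)$ our supposition and~\eqref{eq:slots} hold for all $t\le T$. The increments of $(W^1,W^2)$ then have conditional covariance matrix $(I+o(1))/\mu$, and their fourth moments are always $O(\mu^{-2})$. Thus $(W_T^1,W_T^2)/\sigma$ is asymptotically standard normal, and both entries exceed $3$ with probability $\Omega(1)$.

Now take $K$ to be a large constant. With probability $\Omega(1)$, all means of $P_T$ lie in $[-K\sigma,K\sigma]$ and both edges have absolute correlation in $[2\sigma,3K\sigma]$. Partition this event according to the middle vertex of the tree, the signs of the two correlations, and the values of the means and correlations in intervals of length $\sigma/1000$. There are constantly many parts, so one of them has probability $\Omega(1)$. We fix this part in advance. We call its middle vertex $z$ and the other bits $x$ and $y$, with signs chosen so that both correlations are positive.

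There are fixed numbers $a,b=O(\sigma)$ which, on the whole part, differ from $\rho_{xz}-P_T[x]$ and $\rho_{yz}-P_T[y]$, respectively, by at most $\sigma/1000$. In generation $T+1$ we use $f_w$ with $w=(1+ax+by)/2$. Up to errors of order $\sigma^2+\xi=o(\sigma)$, this adds $a$ and $b$ to the means of $x$ and $y$ and leaves the mean of $z$ and all pair moments unchanged. So the tree remains the same. From $A^\pm=\frac12(P[x]\pm P[xz])$ and the analogous formula for $B^\pm$, we see that $P_{T+1}$ is $\sigma$-primed.

From then on we use the function of Lemma~\ref{lem:primed}, which needs $O(\ln(\mu)/\sigma)=O(T)$ further generations. None of the three fitness functions depends on $z$.
\end{proof}

\subsection{An Adaptive Example}

With a fourth bit, we can make the correlations grow linearly in time. The additional bit repeatedly picks up a spurious correlation with $z$, and selection hands it over to $x$ or $y$ with the right sign.

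\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
The bits are $x,y,u$, and $z$. We write~\eqref{eq:h} as $h=a_0+a_xx+a_yy+a_uu$, where non-neighbors of $z$ have coefficient zero. Let $P'$ be the marginal of the current model on $(x,y,u)$. For any \emph{target} distribution $\nu\le\frac52P'$, the choice $w=\frac25\nu/P'$ gives the selected individuals the distribution $\nu$ on these three bits. The conditional mean of $z$ remains $\tanh h$.

Let $T=\Theta(\mu^{1/4}\ln^{1/2}\mu)$ be odd. In odd generations $t\le T$ the target is uniform. In even generations it is, alternately, proportional to
\[
1+\tfrac14\sgn(a_u)\,ux\qquad\text{and}\qquad1+\tfrac14\sgn(a_u)\,uy .
\]
If a target is not admissible, we use a constant function. This will not happen in the runs considered below.

Let $e_{jk}$ be the sampling error of the product of the bits $j$ and $k$. All these targets have zero means. If $R=O(T\xi)$, then $R^3+R\xi+\xi^2=o(\mu^{-1/2})$. So for distinct $j,k\in\{x,y,u\}$, the empirical correlations satisfy
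\begin{equation}\label{eq:pump}
\rho_{jk}=\nu[jk]+e_{jk}+o(\mu^{-1/2}),\qquad\rho_{zj}=\nu[hj]+e_{zj}+o(\mu^{-1/2}).
\end{equation}
By~\eqref{eq:h}, the new coefficient of a neighbor $j$ of $z$ is $\rho_{zj}+o(\mu^{-1/2})$, and $a_0$ changes by $O(\xi)$. All variances are $1-o(1)$. Hence by~\eqref{eq:score}, a pair whose absolute correlation is more than $\frac32$ times that of another pair has the larger score.

For the first $T$ generations, we measure coefficients, errors, and correlations in units of $\mu^{-1/2}$. Let $k_t=K+\kappa t$ with constants $\kappa>0$ and $K\ge20$ chosen below. By the central limit theorem, with probability bounded away from zero the first generation has $e_{zx},e_{zy}\in[2K+1,3K]$ and the other four errors in $[-1,1]$. We condition on this. Then $a_x,a_y\ge2K$ and $|a_u|\le2$.

Call a generation $t\ge2$ \emph{regular} if it starts with $a_x,a_y\ge k_t$ and all six of its errors are at most $k_t/10$ in absolute value. While all generations are regular, \eqref{eq:pump} shows the following by induction.
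\begin{itemize}
\item Consider an even generation that couples $u$ with $x$. It starts with $|a_u|\le k_t/10+o(1)$. The pair $ux$ has by far the largest score, and
\[
\rho_{zx}\ge0.89a_x,\quad|\rho_{zu}|\le0.46a_x,\quad\rho_{zy}\ge0.89k_t,\quad|\rho_{xy}|,|\rho_{uy}|\le0.11k_t .
\]
So the tree is $\{ux,zx,zy\}$. The coefficient $a_x$ grows by $|a_u|/4+e_{zx}+o(1)$, the coefficient $a_y$ grows by $e_{zy}+o(1)$, and $a_u$ becomes zero. The other even generations are symmetric.
\item An odd generation starts with $a_u=0$. We have $\rho_{zx},\rho_{zy}\ge0.89k_t$, and the other four correlations are at most $0.11k_t$ in absolute value. So $zx$ and $zy$ stay in the tree, and $a_x$ and $a_y$ change by $e_{zx}+o(1)$ and $e_{zy}+o(1)$. The samples come from a distribution within $o(1)$ of the uniform one. By the central limit theorem, there is an absolute constant $q'>0$ such that, with conditional probability at least $q'$, we have $|e_{zu}|\ge2$ and $|e_{xu}|,|e_{yu}|\le1$. In a regular generation, this event attaches $u$ to $z$ with $|a_u|\ge1$.
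\end{itemize}
After each such generation, $P'$ is within $o(1)$ of the target, so the next target is admissible and the margins are inactive. In absolute units, each coefficient changes by $O(\xi)$ per generation, which justifies the assumption $R=O(T\xi)$.

Consequently, up to the first irregular generation, each of $a_x$ and $a_y$ is at least
\[
2K+(q'/16-o(1))\,t-O(1)+M_t
\]
at time $t$, where $M_t$ is a martingale whose increments have bounded variance. Let $\kappa=q'/40$. We apply~\eqref{eq:chow} to the two martingales and Chebyshev's inequality to the errors. The probability that some generation up to $T$ is irregular is then at most $O(\sum_{t\ge1}(K/2+\kappa t)^{-2})+o(1)$. This is less than $\frac12$ for a large constant $K$.

We return to absolute units. With probability $\Omega(1)$, the model $P_T$ has $a_x,a_y\ge2\sigma$, where $\sigma=\kappa T/(4\sqrt\mu)$, and $a_u=O(\xi)$. In generation $T+1$, we use the target under which $u=x$, and $x$ and $y$ are independent with means $a_x$ and $a_y$. It is at most $(2+o(1))P'$ and hence admissible. Up to errors of order $R^2+\xi=o(\sigma)$, the selected individuals satisfy
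\[
Q[x]=Q[xz]=a_x,\qquad Q[y]=Q[yz]=a_y,\qquad Q[xy]=0 .
\]
So the new model is $\sigma$-primed, with $u$ an exact copy of $x$.

We now use the function of Lemma~\ref{lem:primed}. In the runs considered in the proof of that lemma, $x$ is not determined by $z$, and so $s(u,x)>s(x,z)>s(x,y)$. The edge $ux$ therefore stays in the tree, $u$ stays a copy of $x$, and the process is the one on three bits. It needs $O(\ln(\mu)/\sigma)=O(T)$ further generations.
\end{proof}

\section{Consequences for the Smart-Restart Mechanism}\label{sec:restart}

Both examples of the previous section start from an edge that is caused by sampling errors alone. A higher threshold prevents such edges. Thresholding Chow--Liu trees is a known technique in statistics~\cite{TAW11}. Here we need the threshold to hold for a whole run, because an accepted edge makes its correlation a real feature of the next model.

\begin{theorem}\label{thm:threshold}
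Consider the forest EDA with learned forests and threshold $\theta$, on any sequence of fitness functions with a neutral bit. For every integer $T\ge1$,
\[
\Pr[\tau\le T]\le2\exp\Big(-\frac{\mu}{18T}\Big)+2nT\exp\Big(-\frac{4\theta\mu}9\Big).
\]
\end{theorem}

\begin{proof}
Stop the process at time $\tau$ or when $z$ first receives an edge. Until then, the selected $z$-values $Z_1,\dots,Z_\mu$ of a generation are independent of each other and of all other bits, and they have a common mean $m$. As in~\cite{DZ20}, the frequency of $z$ before the margin step is therefore a martingale. By the Azuma--Hoeffding inequality, it leaves $[\frac13,\frac23]$ by time $T$ with probability at most $2\exp(-\mu/(18T))$.

Fix a generation and a position $k\ne z$, and condition on the other bits as in Lemma~\ref{lem:step}. Let $c_i$ be the mean of $\tilde X_k-\E\tilde X_k$ given that the $i$-th selected individual is drawn. Then $\sum_ic_i=0$ and $\sum_ic_i^2\le\mu v_k$, and
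\[
\Cov(Z,\tilde X_k)=\frac1\mu\sum_ic_i(Z_i-m).
\]
If the new frequency of $z$ lies in $[\frac13,\frac23]$ and $s(z,k)\ge\theta$, then by~\eqref{eq:score} the square of this covariance is at least $\frac89\theta v_k$. By Hoeffding's inequality, the latter has probability at most $2\exp(-4\theta\mu/9)$. A union bound over $k$ and the generations completes the proof.
\end{proof}

We can now carry over the rule of~\cite{ZD23} that a run should end before drift becomes likely.

\begin{corollary}\label{cor:restart}
Run the forest EDA with learned forests for $\mu=2,4,8,\dots$, each time from the uniform model and for $T(\mu)$ generations. Assume one of the following.
\begin{enumerate}
\item The threshold is arbitrary, and $T(\mu)$ is the largest integer $T\ge0$ with $2^{19}n^2T^3(T+n)\ln(n\mu)\le\delta\mu$.
\item The threshold is $\theta=9\ln(n\mu)/\mu$, and $T(\mu)=\lfloor\mu/(72\ln(n\mu))\rfloor$.
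\end{enumerate}
Then, for any fitness functions, with probability at least $1-n^{-2}$ no neutral bit drifts in any run.
\end{corollary}

\begin{proof}
In both cases $T(\mu)\le\mu$. By Theorem~\ref{thm:main} or Theorem~\ref{thm:threshold}, a given neutral bit drifts in a given run with probability at most $4n\mu(n\mu)^{-4}$. Summing over at most $n$ bits and over all runs gives $\frac47n^{-2}$.
\end{proof}

For fixed $n$ and $\delta$ and for $\lambda=\Theta(\mu)$, these budgets amount to $\mu^{5/4-o(1)}$ and $\mu^{2-o(1)}$ evaluations. By Theorem~\ref{thm:sharp}(ii), the exponent $5/4$ cannot be raised in the generality of part~(i). For a fixed forest with an inner vertex and $\lambda\ge3\mu$, Theorem~\ref{thm:fixed}(iii) rules out such a guarantee for every budget of $\omega(\mu\log\mu)$ evaluations.

\section{Conclusion}\label{sec:con}

We have quantified the genetic drift of neutral bits in EDAs with forest models. On flat landscapes, these algorithms drift exactly like the UMDA. Under selection, the worst-case drift time depends on how the structure is chosen. For fixed problem size and margins, it is logarithmic in $\mu$ for an inner vertex of a fixed forest, polynomial but sublinear for learned spanning trees, and linear again when edges must pass a sufficiently strict significance test. For the design of smart-restart schemes, our results suggest raising the constant $\chi^2$ threshold of the BMDA to one of order $\log(n\mu)$.

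Several questions remain. For learned trees, we determined the exponent $1/4$ only for adaptive fitness functions. For non-adaptive sequences we only know that it lies between $1/4$ and $1/3$. For a single static function, Theorem~\ref{thm:main} applies, but we have no example with sublinear drift time. We also do not know the right dependence on $n$. Finally, the greedy paths of MIMIC lack the exchange property used in Lemma~\ref{lem:step}(ii), so for them we obtain only the logarithmic guarantee that follows from Lemma~\ref{lem:step}(i). It would be interesting to know whether MIMIC, and learners of general Bayesian networks, protect neutral bits for a polynomial time.

\begin{thebibliography}{99}

\bibitem{BD97} S.~Baluja and S.~Davies. Using optimal dependency-trees for combinatorial optimization. In \emph{ICML}, 1997.

\bibitem{BDK24} F.~Ben Jedidia, B.~Doerr, and M.~S. Krejca. Estimation-of-distribution algorithms for multi-valued decision variables. \emph{Theoretical Computer Science}, 1003, 2024.

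\bibitem{CL68} C.~K. Chow and C.~N. Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Transactions on Information Theory}, 14, 1968.

\bibitem{Cho60} Y.~S. Chow. A martingale inequality and the law of large numbers. \emph{Proceedings of the AMS}, 11, 1960.

\bibitem{BIV96} J.~S. De Bonet, C.~L. Isbell, and P.~Viola. MIMIC: Finding optima by estimating probability densities. In \emph{NIPS}, 1996.

\bibitem{DD22} B.~Doerr and M.~Dufay. General univariate estimation-of-distribution algorithms. In \emph{PPSN}, 2022. arXiv:2206.11198.

\bibitem{DK21} B.~Doerr and M.~S. Krejca. The univariate marginal distribution algorithm copes well with deception and epistasis. \emph{Evolutionary Computation}, 29, 2021. arXiv:2007.08277.

\bibitem{DK23} B.~Doerr and M.~S. Krejca. Bivariate estimation-of-distribution algorithms can find an exponential number of optima. \emph{Theoretical Computer Science}, 971, 2023.

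\bibitem{DZ20} B.~Doerr and W.~Zheng. Sharp bounds for genetic drift in estimation of distribution algorithms. \emph{IEEE Transactions on Evolutionary Computation}, 24, 2020. arXiv:1910.14389.

\bibitem{FKLS24} C.~Florescu, M.~Kaufmann, J.~Lengler, and U.~Schaller. Faster optimization through genetic drift. In \emph{PPSN}, 2024. arXiv:2404.12147.

\bibitem{HH80} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{KW26} M.~S. Krejca and C.~Witt. Runtime analysis of a compact genetic algorithm on a truly multi-valued OneMax function. arXiv:2605.29477, 2026.

\bibitem{LN19} P.~K. Lehre and P.~T.~H. Nguyen. On the limitations of the univariate marginal distribution algorithm to deception and where bivariate EDAs might help. In \emph{FOGA}, 2019. arXiv:1907.12438.

\bibitem{MH74} J.~Maynard Smith and J.~Haigh. The hitch-hiking effect of a favourable gene. \emph{Genetical Research}, 23, 1974.

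\bibitem{McD98} C.~McDiarmid. Concentration. In \emph{Probabilistic Methods for Algorithmic Discrete Mathematics}. Springer, 1998.

\bibitem{MM99} H.~M\"uhlenbein and T.~Mahnig. FDA -- a scalable evolutionary algorithm for the optimization of additively decomposed functions. \emph{Evolutionary Computation}, 7, 1999.

\bibitem{PM99} M.~Pelikan and H.~M\"uhlenbein. The bivariate marginal distribution algorithm. In \emph{Advances in Soft Computing}. Springer, 1999.

\bibitem{RP10} E.~Radetic and M.~Pelikan. Spurious dependencies and EDA scalability. In \emph{GECCO}, 2010.

\bibitem{Sha06} J.~L. Shapiro. Diversity loss in general estimation of distribution algorithms. In \emph{PPSN}, 2006.

\bibitem{TAW11} V.~Y.~F. Tan, A.~Anandkumar, and A.~S. Willsky. Learning high-dimensional Markov forest distributions: Analysis of error rates. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem{ZM04} Q.~Zhang and H.~M\"uhlenbein. On the convergence of a class of estimation of distribution algorithms. \emph{IEEE Transactions on Evolutionary Computation}, 8, 2004.

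\bibitem{ZD23} W.~Zheng and B.~Doerr. From understanding genetic drift to a smart-restart mechanism for estimation-of-distribution algorithms. \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2206.09090.

\end{thebibliography}
\end{document}
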